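# Compressed sensing with corrupted Fourier measurements: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a $k$-sparse vector $x^{(0)}\in\mathbb C^n$ by weighted $\ell_1$ minimization from $m$ random Fourier measurements, a fraction of which are corrupted. The main theorem of Su [1] asserts that, for prime $n$, of the order of $k\ln^2 n$ measurements suffice for every signal. **That theorem is false, so it has no proof at its stated strength.** A triangle signal satisfies all its hypotheses and is recovered with probability tending to zero.

We prove the corrected theorem, with the same program, the same weight and a smaller failure probability. It requires of the order of $k^2\ln n$ measurements and, when the corruptions have arbitrary signs, a corrupted fraction below one half. Both requirements are necessary. The theorem holds for every $n$ and for all $k$-sparse signals at once. Its proof uses the triangle inequality and one elementary deviation bound, with no dual certificate, golfing scheme or chaining.

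## 0. Introduction

In compressed sensing with corruptions, one observes $b=Ax^{(0)}+f^{(0)}$, where $A$ is an $m\times n$ matrix, $x^{(0)}$ has $k$ non-zero entries, and $f^{(0)}$ has $s$ non-zero entries of unrestricted size. The usual decoder is

$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad Ax+f=b. \tag{0.1}$$

Let $A$ consist of random rows of the Fourier matrix, with normalized columns. Nguyen and Tran [2] and Li [3] showed that (0.1) tolerates a constant fraction of corruptions when $m\gtrsim k\ln^2n$, provided that the signs of $x^{(0)}$ are random. Su [1] observed that the Dirac comb obstructs such a result for arbitrary signals when $n$ is a square and $\lambda\le1$. This suggests the following question.

**Q(0.1)** *If $n$ is prime, so that there is no Dirac comb, how many measurements does (0.1) need to recover an arbitrary $k$-sparse signal under a constant fraction of randomly located corruptions?*

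Theorem 1.1 of [1] gives an answer linear in $k$. We show that the true answer is quadratic. Our lower bound covers every weight, including the range $\lambda>1$ left open in [1].

Two earlier works are closest to ours. Bandeira, Lewis and Mixon [4] used a discrete Gaussian to show that *stable* $\ell_1$ demixing of spikes and sines requires $k=O(\sqrt n)$, even for prime $n$. Our counterexample rests on the same phenomenon. We use the Fejér kernel, whose coefficients are exactly sparse, and we compare with the zero signal as in Su's Dirac comb example. This rules out *exact* recovery from a random sample.

On the positive side, Chen and De [5] recover Fourier-sparse functions from $\tilde O(k^2\log n)$ samples under any fraction below $1/2$ of randomly located outliers. They analyze a constrained $\ell_1$ program by comparing the $\ell_1$ mass of the error on the clean and on the corrupted samples, and they prove the required concentration by chaining. We make the same comparison, which goes back to Logan (see [6]). Our simplification is that (0.1) only needs an *additive* deviation bound, proportional to the $\ell_1$ norm of the error, because the penalty $\|x\|_1$ absorbs such a term. The tools for this bound are classical: Hoeffding's comparison of sampling with and without replacement [7], symmetrization and contraction [8] as used for $\ell_1$ penalties in [9], and moments of Steinhaus sums [10, Chapter 8]. We prove the cases that we need.

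Section 1 states the assertion of [1] and our results. Sections 2.1 and 2.2 contain the counterexample, and section 2.3 proves the corrected theorem. The deviation bound is proved in Appendix A.

*Notations.* Signals and frequencies are indexed by $\mathbb Z_n$. For $u\in\mathbb C^n$ and $\Omega\subseteq\mathbb Z_n$, put

$$\hat u(\omega)=\sum_{t\in\mathbb Z_n}u(t)e^{-2\pi i\omega t/n},\qquad S_\Omega(u)=\sum_{\omega\in\Omega}|\hat u(\omega)|,\qquad M(u)=\frac1nS_{\mathbb Z_n}(u).$$

Fourier inversion gives

$$\|u\|_\infty\le M(u). \tag{0.2}$$

We write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. For $\varepsilon\in(0,1/7)$ we write $L=\ln(2n/\varepsilon)$.

## 1. Main results

**Definition 1.1** *A random subset of $\mathbb Z_n$ of size $p$ is a set with the uniform distribution on the $p$-element subsets of $\mathbb Z_n$.*

Let $\Lambda$ be the set of the $m$ observed frequencies. It is the disjoint union of a set $T$ of $s$ corrupted frequencies and a set $G$ of $m-s$ clean ones. As in [1], we assume throughout that $\Lambda$ and $G$ are random subsets. Nothing further is assumed about their joint distribution. The data are

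$$b=\tilde Ax^{(0)}+f^{(0)},\qquad \tilde Au=m^{-1/2}\,\hat u|_\Lambda,\qquad \operatorname{supp}f^{(0)}=T. \tag{1.1}$$

The program in [1] minimizes $\|x\|_1+\|f\|_1$ subject to $\lambda\tilde Ax+f=b$, and returns $z=\lambda x$ and $f$. This is the same as minimizing

$$J_\lambda(z)=\|z\|_1+\lambda\|b-\tilde Az\|_1, \tag{1.2}$$

which is (0.1) with $A=\tilde A$. Exact recovery of both $x^{(0)}$ and $f^{(0)}$ means that $x^{(0)}$ is the unique minimizer of $J_\lambda$.

**Assertion S** ([1, Theorem 1.1]). *Fix $\varepsilon\in(0,1/7)$, $\gamma\in[0,1)$, $\alpha\in(4,6)$ and $0<c_\lambda\le\sqrt2/16$, and put*

$$c_m=\frac{824\alpha}{1-\gamma},\qquad \beta=\frac{9}{80c_\lambda}\sqrt{\frac{9\alpha}{2(1-\gamma)}}.$$

*Suppose that $n$ is prime, that $x^{(0)}$ has $k$ non-zero entries, that $s\le\gamma m$, and that*

$$\begin{gathered}
m\ge c_m\sqrt k\,\ln(4n)\ln(2/\varepsilon),\qquad m\ge318c_\lambda^2\beta^2kL,\\
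\sqrt{\tfrac{m-s}{2}-k}>4.2\sqrt3\,\beta\sqrt{kL},\qquad \ln(4n)\ge\tfrac{\sqrt3}{2\sqrt{1-\gamma}}.
\end{gathered} \tag{1.3}$$

*Then, for $\lambda=c_\lambda/\sqrt L$, recovery is exact with probability at least $1-7\varepsilon$.*

For an integer $r\ge1$ with $2r-1\le n$, define the *triangle signal* $v_r$ by $v_r(t)=1-|t|/r$ for $|t|<r$, and $v_r=0$ on the rest of $\mathbb Z_n$. It has $k=2r-1$ non-zero entries.

**Theorem 1.1 (obstruction)** *Let $n$ be arbitrary and $x^{(0)}=v_r$.*

*(a) For every $\lambda>0$ and any values of the corruptions, $v_r$ minimizes $J_\lambda$ with probability at most $\lambda\sqrt m/r$.*

*(b) If $s\ge1$, then for any values of the corruptions, the probability that $v_r$ minimizes $J_\lambda$ for some $\lambda>0$ is at most $m/(r\sqrt s)$.*

*(c) If $f^{(0)}=-r$ on $T$ and $r\ge2\lambda(m-2s)/\sqrt m$, then $v_r$ minimizes $J_\lambda$ with probability at most $36\lambda^2/r$.*

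**Corollary 1.2** *Assertion S is false for every admissible choice of $\varepsilon,\gamma,\alpha,c_\lambda$.*

**Theorem 1.3 (corrected recovery theorem)** *Let $n$ be arbitrary, $k\ge1$, $\varepsilon\in(0,1/7)$, and $\lambda=c_\lambda/\sqrt L$ with $0<c_\lambda\le\sqrt2/16$.*

*(a) Suppose that*

$$2k\le\lambda\,\frac{m-2s}{\sqrt m}. \tag{1.4}$$

*Then, with probability at least $1-4\varepsilon$, recovery is exact simultaneously for all $k$-sparse $x^{(0)}$ and all $f^{(0)}$ supported on $T$.*

*(b) Suppose that, conditionally on $\Lambda$ and $T$, the signs of the non-zero entries of $f^{(0)}$ are independent with mean zero, and that*

$$2k\le\lambda\,\frac{m-s}{\sqrt m}. \tag{1.5}$$

*Then, with probability at least $1-4\varepsilon$, recovery is exact simultaneously for all $k$-sparse $x^{(0)}$.*

**Remark:**

- For $s=\gamma m$ with $\gamma<1/2$, condition (1.4) reads $m\ge4k^2L/\big(c_\lambda^2(1-2\gamma)^2\big)$. Condition (1.5) has $1-\gamma$ in place of $1-2\gamma$, so random signs allow any corrupted fraction below one.
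- Condition (1.4) is optimal up to an absolute factor. Let $k\le n$ be odd and at least 8 times the threshold $\lambda(m-2s)/(2\sqrt m)$. Then theorem 1.1(c) gives a $k$-sparse instance with success probability at most $36\lambda^2<1/9$. When $s\ge m/2$, this already applies to $k=1$. By theorem 1.1(a), condition (1.5) is optimal up to a factor depending only on $\gamma$.
- Tuning the weight cannot restore a bound linear in $k$. If $s=\gamma m$ with $\gamma>0$ fixed and $k/\sqrt m\to\infty$, the bound in theorem 1.1(b) tends to zero. It applies even when $\lambda$ is chosen after seeing the data.
- The triangle signal has constant signs, so there is no conflict with [2, 3].

## 2. Proof roadmap of the main results

Both theorems come from the inequality $\sum_{t\in K}|u(t)|\le|K|\,M(u)$ for $K\subseteq\mathbb Z_n$, which follows from (0.2). Section 2.1 uses the fact that the triangle signal attains it within a factor 2, whether or not $n$ is prime. Section 2.2 checks the hypotheses of Assertion S. Section 2.3 combines the inequality with the deviation bound to prove recovery.

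### 2.1 The triangle signal

The signal $v_r$ is $1/r$ times the convolution of the indicators of $\{0,\dots,r-1\}$ and $\{-(r-1),\dots,0\}$. Its transform is therefore the Fejér kernel

$$\hat v_r(\omega)=\frac1r\Big|\sum_{t=0}^{r-1}e^{-2\pi i\omega t/n}\Big|^2\in[0,r].$$

Since $v_r$ and $\hat v_r$ are both non-negative,

$$\|v_r\|_1=\hat v_r(0)=r,\qquad M(v_r)=v_r(0)=1. \tag{2.1.1}$$

In particular, $\mathbb E\,S_\Omega(v_r)=p$ for a random subset $\Omega$ of size $p$, and $\mathbb E\|\tilde Av_r\|_1=\sqrt m$.

**Proof of theorem 1.1:**

(a) If $v_r$ is a minimizer, then $J_\lambda(v_r)\le J_\lambda(0)$. Hence

$$r\le\lambda\big(\|\tilde Av_r+f^{(0)}\|_1-\|f^{(0)}\|_1\big)\le\lambda\|\tilde Av_r\|_1. \tag{2.1.2}$$

By Markov's inequality, this has probability at most $\lambda\sqrt m/r$.

(b) Put $\sigma=\operatorname{sgn}f^{(0)}$ and $u=\frac mn\tilde A^*\sigma$. Since $\tilde A\tilde A^*=\frac nmI$, we have $\tilde Au=\sigma$ and $\|u\|_1\le\sqrt n\|u\|_2=\sqrt{ms}$. For $0<\theta\le\min_T|f^{(0)}|$, it follows that

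$$J_\lambda(v_r+\theta u)-J_\lambda(v_r)\le\theta\big(\sqrt{ms}-\lambda s\big).$$

So $v_r$ can be a minimizer only if $\lambda\le\sqrt{m/s}$. In that case (2.1.2) gives $r\le\sqrt{m/s}\,\|\tilde Av_r\|_1$. This last event does not involve $\lambda$, and by Markov's inequality it has probability at most $m/(r\sqrt s)$.

(c) The entries of $\tilde Av_r$ lie in $[0,r]$, so the first inequality in (2.1.2) becomes $Y\ge r\sqrt m/\lambda$, where

$$Y=S_G(v_r)-S_T(v_r)=2S_G(v_r)-S_\Lambda(v_r).$$

We have $\mathbb EY=m-2s\le r\sqrt m/(2\lambda)$. The variance of a sample sum without replacement is at most that with replacement. Thus $S_G(v_r)$ and $S_\Lambda(v_r)$ each have variance at most $\frac mn\sum_\omega\hat v_r(\omega)^2\le mr$, and $\operatorname{Var}Y\le9mr$. Chebyshev's inequality bounds the probability by $9mr\cdot4\lambda^2/(r^2m)=36\lambda^2/r$. ∎

### 2.2 Failure of Assertion S

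**Proof of corollary 1.2:**

Fix the constants and let $n\to\infty$ through the primes. Take

$$m=\lfloor n/2\rfloor,\qquad s=\lfloor\gamma m\rfloor,\qquad r=\big\lceil\sqrt m\,(\ln n)^{-1/4}\big\rceil,\qquad x^{(0)}=v_r.$$

Choose $\Lambda$ uniformly, choose $T$ uniformly inside $\Lambda$, and give $f^{(0)}$ any non-zero values on $T$. Since $k=2r-1=o(\sqrt m)$ and $L=O(\ln m)$, all four conditions (1.3) hold for large $n$. By theorem 1.1(a), the probability of recovery is at most

$$\frac{\lambda\sqrt m}{r}\le\frac{c_\lambda(\ln n)^{1/4}}{\sqrt L}\longrightarrow0,$$

whereas Assertion S bounds it below by $1-7\varepsilon>0$. ∎

The example does not depend on the values of $c_m$ and $\beta$. It also satisfies the more demanding version of (1.3) that has $k$ in place of $\sqrt k$ in the first condition and $\sqrt{(m-s)/2}-k$ on the left of the third.

One invalid step in [1] is its Lemma 2.5.2. That lemma bounds the $\ell_2$ norm of *every* solution of a system of $k$ linear equations in $(m-s)/2>k$ unknowns, although the solutions form an unbounded set. Its argument applies to the solution of least $\ell_2$ norm, but Lemma 2.5.3 of [1] uses the bound for the solution of least $\ell_\infty$ norm.

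### 2.3 Exact recovery

Put $D=2\pi/\sqrt3$. By lemma A.2, each of the following holds with probability at least $1-2\varepsilon$:

$$S_G(u)\ge(m-s)M(u)-D\sqrt{mL}\,\|u\|_1\quad\text{for all }u\in\mathbb C^n, \tag{2.3.1}$$

$$S_\Lambda(u)\le mM(u)+D\sqrt{mL}\,\|u\|_1\quad\text{for all }u\in\mathbb C^n. \tag{2.3.2}$$

**Proof of theorem 1.3:**

Let $\tau=\lambda/\sqrt m$, so that $\tau\sqrt{mL}=c_\lambda$. Let $\Delta(u)=J_\lambda(x^{(0)}+u)-J_\lambda(x^{(0)})$. We must show that $\Delta(u)>0$ for all $u\ne0$.

The triangle inequality and (0.2) give

$$\|x^{(0)}+u\|_1-\|x^{(0)}\|_1\ge\|u\|_1-2k\|u\|_\infty\ge\|u\|_1-2kM(u).$$

Put $\sigma=\operatorname{sgn}f^{(0)}$ and $R(u)=\operatorname{Re}\sum_{\omega\in T}\overline{\sigma(\omega)}\,\hat u(\omega)$. Applying $|y-w|\ge|y|-\operatorname{Re}(\overline{\operatorname{sgn}y}\,w)$ to each corrupted entry of $f^{(0)}-\tilde Au$, we get

$$\Delta(u)\ge\|u\|_1-2kM(u)+\tau\big(S_G(u)-R(u)\big). \tag{2.3.3}$$

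(a) We always have $R(u)\le S_T(u)=S_\Lambda(u)-S_G(u)$. With probability at least $1-4\varepsilon$, both (2.3.1) and (2.3.2) hold, and then

$$\Delta(u)\ge(1-3Dc_\lambda)\|u\|_1+\big(\tau(m-2s)-2k\big)M(u).$$

The first coefficient is positive because $3Dc_\lambda\le\pi\sqrt6/8<0.97$. The second is non-negative by (1.4). The event used does not depend on $x^{(0)}$ or on the values of $f^{(0)}$.

(b) We have $R(u)\le\|u\|_1\max_t|V_t|$, where $V_t=\sum_{\omega\in T}\overline{\sigma(\omega)}e^{-2\pi i\omega t/n}$. Given $\Lambda$ and $T$, the real and imaginary parts of $V_t$ are sums of at most $m$ independent centered variables in $[-1,1]$. By Hoeffding's inequality [7], such a sum exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2m)}$. For $a=\sqrt{2mL}$ this equals $\varepsilon/n$. A union bound over the $2n$ sums gives $\max_t|V_t|\le2\sqrt{mL}$ with probability at least $1-2\varepsilon$.

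Together with (2.3.1) and (2.3.3), this yields, with probability at least $1-4\varepsilon$,

$$\Delta(u)\ge\big(1-(D+2)c_\lambda\big)\|u\|_1+\big(\tau(m-s)-2k\big)M(u)$$

for all $u$ and all $k$-sparse $x^{(0)}$. Here $(D+2)c_\lambda<3Dc_\lambda<1$, and the second coefficient is non-negative by (1.5). ∎

## Appendix A. Preliminary lemmas

Below, $\eta_1,\dots,\eta_p$ are independent uniform signs $\pm1$. The first lemma is the simplest case of the contraction principle [8].

**Lemma A.1** *Let $g_1,\dots,g_p$ be continuous real functions on a compact set $B$, and let $\Phi:\mathbb R\to\mathbb R$ be non-decreasing. Then*

$$\mathbb E\,\Phi\Big(\max_B\sum_j\eta_j|g_j|\Big)\le\mathbb E\,\Phi\Big(\max_B\sum_j\eta_jg_j\Big).$$

**Proof:**

Remove the absolute values one at a time, conditioning on the other signs. It suffices to show, for continuous real functions $a$ and $g$, that

$$\Phi(\max(a+|g|))+\Phi(\max(a-|g|))\le\Phi(\max(a+g))+\Phi(\max(a-g)).$$

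This holds because $\max(a+|g|)$ equals the larger of the two numbers $\max(a\pm g)$, while $\max(a-|g|)$ is at most the smaller. ∎

**Lemma A.2 (deviation bound)** *Let $\Omega$ be a random subset of $\mathbb Z_n$ of size $p\ge1$, and fix $\delta\in\{1,-1\}$. With probability at least $1-2\varepsilon$,*

$$\delta\big(S_\Omega(u)-pM(u)\big)\le\frac{2\pi}{\sqrt3}\sqrt{pL}\,\|u\|_1\quad\text{for all }u\in\mathbb C^n.$$

**Proof:**

Let $B$ be the unit $\ell_1$ ball of $\mathbb C^n$, and put

$$Z=\max_{u\in B}\delta\big(S_\Omega(u)-pM(u)\big),\qquad \Phi(z)=\exp\Big(\frac{3\max(z,0)^2}{4\pi^2p}\Big).$$

The function $\Phi$ is convex and non-decreasing. It suffices to prove that $\mathbb E\Phi(Z)\le4n$. Indeed, Markov's inequality then gives $\mathbb P\big(Z>\frac{2\pi}{\sqrt3}\sqrt{pL}\big)\le4ne^{-L}=2\varepsilon$, and the lemma follows by homogeneity.

*Symmetrization.* Draw $\omega_1,\dots,\omega_p$ independently and uniformly from $\mathbb Z_n$, and choose $\Omega$ uniformly among the $p$-element sets containing them. This construction is invariant under permutations of $\mathbb Z_n$. Hence $\Omega$ is a random subset and, given $\Omega$, each $\omega_j$ is uniform on $\Omega$. If $\omega'_1,\dots,\omega'_p$ are further independent uniform points, then

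$$S_\Omega(u)-pM(u)=\mathbb E\Big[\sum_j\big(|\hat u(\omega_j)|-|\hat u(\omega'_j)|\big)\,\Big|\,\Omega\Big].$$

We apply Jensen's inequality, and then exchange $\omega_j$ with $\omega'_j$ at random, which inserts the signs $\eta_j$ and absorbs $\delta$. Using also $\Phi(y+y')\le\frac12\Phi(2y)+\frac12\Phi(2y')$, we obtain

$$\mathbb E\Phi(Z)\le\mathbb E\Phi\Big(\max_B\sum_j\eta_j\big(|\hat u(\omega_j)|-|\hat u(\omega'_j)|\big)\Big)\le\mathbb E\Phi\Big(2\max_B\sum_j\eta_j|\hat u(\omega_j)|\Big). \tag{A.1}$$

*Removing the moduli.* Let $\xi_1,\dots,\xi_p$ be uniform on the unit circle, independent of each other and of all previous variables. For $w\in\mathbb C$ we have $2|w|=\pi\,\mathbb E|\operatorname{Re}(\xi_jw)|$. By Jensen's inequality and then lemma A.1, the right side of (A.1) is at most

$$\mathbb E\Phi\Big(\pi\max_B\sum_j\eta_j\big|\operatorname{Re}(\xi_j\hat u(\omega_j))\big|\Big)\le\mathbb E\Phi\Big(\pi\max_B\operatorname{Re}\sum_j\eta_j\xi_j\hat u(\omega_j)\Big)=\mathbb E\Phi\big(\pi\max_t|W_t|\big),$$

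where $W_t=\sum_j\eta_j\xi_je^{-2\pi i\omega_jt/n}$.

*Moments.* By rotation invariance, each $W_t$ has the distribution of $W=\sum_j\xi_j$. Expanding the power shows that $\mathbb E|W|^{2q}$ counts the ordered pairs of sequences in $\{1,\dots,p\}^q$ that are rearrangements of each other. Thus $\mathbb E|W|^{2q}\le q!\,p^q$. Bounding the maximum over $t$ by a sum, we conclude that

$$\mathbb E\Phi(Z)\le n\,\mathbb E\exp\Big(\frac{3|W|^2}{4p}\Big)\le n\sum_{q\ge0}\Big(\frac34\Big)^q=4n.\qquad∎$$
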